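# Optimal Minimax Rates of Specification Testing with Valid Instruments and an Unknown First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how the dimension of the instruments affects tests of functional form when the instruments are valid and the first stage is unknown. The structural function has Sobolev smoothness $p$ in $l_x$ regressors, and the degree of ill-posedness is at most $a$. We assume a bounded joint density, bounded conditional variances, a sufficiently large class constant, and a null model that can be estimated at the root-$n$ rate. The dimension of the instruments and the smoothness of the first stage enter through one index $d\ge l_x$. The optimal minimax rate in $L^2$ is $n^{-2p/[4(p+a)+d^*]}$, where $d^*$ is the median of $l_x$, $d-2p+l_x/2$ and $d$. For a simple null, every test that uses only residuals and instruments loses a power of $n$ when $p>l_x/4$ and $d>l_x$. A test with data-driven tuning attains the rate with $n$ divided by $(\log\log n)^{1/4}$ in the middle regime and by $(\log\log n)^{1/2}$ in the other two. Both losses are unavoidable when $p$ is unknown.

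**Keywords:** optimal minimax rate; specification test; instrumental variable regression; many instruments; adaptive testing

**JEL Classification:** C12; C14; C26

## 1 Introduction

The uniform power of a specification test is measured by the smallest distance from the null model at which it detects every alternative in a smoothness class. The best order of this distance among all tests is the optimal minimax rate (Ingster, 1993). Guerre and Lavergne (2002) studied it for regression models. For instrumental variable (IV) regression the literature gives two answers, which assign different roles to the instruments.

Hitomi, Iwasawa, and Nishiyama (2021) let the reduced form range over a Hölder class of order $s\ge l_z/4$, where $l_z$ is the dimension of the instruments. They obtain the rate $n^{-2s/(4s+l_z)}$, attain it with the kernel test of Zheng (1996), and conclude that power falls as $l_z$ grows. They also note that a rejection may reflect invalid instruments as well as a wrong functional form.

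Breunig and Chen (2024) maintain validity and measure distance between structural functions. Their rate is $n^{-2p/[4(p+a)+l_x]}$, in which $l_z$ does not appear. Their test uses an instrument sieve whose size is proportional to that of the regressor sieve, and they assume that this small sieve captures the first stage. Neither result says what can be detected when the instruments are valid but the first stage has to be learned in many dimensions.

This study answers that question. We assume bounded densities and conditional variances, a lower bound on the strength of the instruments, a smoothness bound on the first stage, and a root-$n$ estimator under the null. The lower bounds require the constant in these bounds to be large enough. The first stage is summarized by an index $d\ge l_x$ that is proportional to $l_z$. The optimal minimax rate is $n^{-2p/[4(p+a)+d^*]}$, with $d^*$ as follows.

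| Regime | Smoothness | $d^*$ |
|---|---|---|
| I | $p\ge d/2-l_x/4$ | $l_x$ |
| II | $l_x/4<p<d/2-l_x/4$ | $d-2p+l_x/2$ |
| III | $p\le l_x/4$ | $d$ |

Regime I has the rate of Breunig and Chen, so its boundary tells exactly how many instruments can be added at no cost in rate. Regime III corresponds to the rate of Hitomi et al. To our knowledge, the rate in Regime II is new. For a simple null, we also show that no test based on residuals and instruments alone improves on $d^*=d$, however its kernel and bandwidth are chosen from those data.

The optimal test passes an estimate of the reduced form through a regularized inverse of the first stage, and turns the result into a single instrument. In Regime II the sample first stage is dominated by noise, so we estimate the inverse without bias by products of random matrices. This requires no upper bound on instrument strength and no knowledge of the singular functions.

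Smoothness and instrument strength are unknown in practice, so we also select the tuning parameters from the data. The usual price of adaptation is to replace $n$ by $n/(\log\log n)^{1/2}$ (Spokoiny, 1996; Horowitz & Spokoiny, 2001; Breunig & Chen, 2024). This remains the exact price in Regimes I and III. In Regime II the exact price is the fourth root of $\log\log n$.

Horowitz (2006) and Breunig (2015) developed other tests for this model, and Horowitz's statistic already uses an estimated first stage. Testing rates for known operators are due to Ingster, Sapatinas, and Suslina (2012) and Laurent, Loubes, and Marteau (2012). Marteau and Sapatinas (2017) allow noisy singular values with known singular functions. For estimation, Meunier, Li, Christensen, and Gretton (2024) give first-stage sample sizes that suffice for the optimal rate.

Several of our tools are borrowed. Reducing degrees of freedom through an estimated first stage is the idea of Dufour and Jasiak (2001) and Kleibergen (2002). The resulting variance inflation is familiar from many weak instruments (Chao & Swanson, 2005; Mikusheva & Sun, 2022). Kim and Ramdas (2024) and Lundborg, Kim, Shah, and Samworth (2024) test a single direction learned on another subsample. Our filter combines unbiased ordered products (Kong & Valiant, 2018), iterate averaging (Polyak & Juditsky, 1992), and a moment recursion of the kind used by Huang, Niles-Weed, Tropp, and Ward (2022). The lower bounds build on the mixtures of Ingster (1993) and Spokoiny (1996).

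Section 2 sets up the problem. Section 3 gives the rate. Section 4 constructs the test, with deterministic and with data-driven tuning. Section 5 concludes. Proofs are in Appendix A.

## 2 Framework

Let $(Y,X,Z)\in\mathbb R\times[0,1]^{l_x}\times[0,1]^{l_z}$. Under both hypotheses,
$$Y=g(X)+u,\qquad E(u|Z)=0,\tag{1}$$
for a square integrable $g$. The first stage is the unknown operator $Th(z)=E[h(X)|Z=z]$.

Let $\{\phi_{jk}\}$ and $\{\psi_{jk}\}$ be orthonormal tensor-product wavelet bases on the two cubes (Cohen, Daubechies, & Vial, 1993). The scaling functions form level $j=0$, and are rotated so that one of them is the constant 1. All other basis functions then integrate to zero. We use three standard properties of level $j$ in dimension $l$:

- It has at most $C2^{jl}$ functions.
- The sum of their absolute values is at most $C2^{jl/2}$ everywhere.
- At least $2^{jl}/C$ of them have pairwise disjoint supports.

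For real $r$, define
$$\|h\|_r^2=\sum_{j,k}2^{2jr}\langle h,\phi_{jk}\rangle^2,$$
and likewise for functions of $z$. Thus $\|h\|=\|h\|_0$ is the Lebesgue $L^2$ norm. For positive $r$ below the regularity of the wavelets, $\|\cdot\|_r$ is equivalent to the Sobolev norm of order $r$.

Given a family $\{g_\theta:\theta\in\Theta\}$ and constants $p,L>0$ and $b\ge0$, we test
$$H_0:\ g=g_\theta\text{ for some }\theta\in\Theta$$
against
$$H_1(\rho):\ \|g\|_p\le L,\quad \inf_{\theta\in\Theta}\|g-g_\theta\|_{-b}\ge\rho.$$
The main case is $b=0$. Positive $b$ will allow a comparison with the distance between reduced forms. Each hypothesis is the set of all distributions that satisfy it, (1), and those of Assumptions 1–3 below that are in force.

A sequence $\rho_n$ is the *optimal minimax rate* if two conditions hold for all $\alpha,\beta\in(0,1)$.

1. For some $\kappa$, a test of size at most $\alpha+o(1)$ has type II error at most $\beta+o(1)$ uniformly over $H_1(\kappa\rho_n)$.
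2. If $\tilde\rho_n=o(\rho_n)$, every test of size at most $\alpha+o(1)$ has maximal type II error at least $1-\alpha+o(1)$ over $H_1(\tilde\rho_n)$.

We write $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $\kappa$, or on the distribution within the class.

## 3 Optimal Minimax Rate

Fix $M\ge1$, $a\ge0$, $s>0$ and $q\in[0,p]$.

**Assumption 1.** *The observations $(Y_i,X_i,Z_i)$, $i\le n$, are i.i.d. The density of $X$ is at most $M$, and that of $Z$ lies in $[1/M,M]$. For every $\theta$, $E\{[Y-g_\theta(X)]^2|Z\}\le M$.*

**Assumption 2.** *$(X,Z)$ has a joint density bounded by $M$.*

**Assumption 3.** *For all $h\in L^2$, (i) $\|Th\|\ge M^{-1}\|h\|_{-a}$ and (ii) $\|Th\|_s\le M\|h\|_q$.*

**Assumption 4.** *$\Theta\subset\mathbb R^{l_\theta}$ is compact, $\theta\mapsto g_\theta$ is Lipschitz in the supremum norm, and $\sup_\theta\|g_\theta\|_p\le L/2$.*

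**Assumption 5.** *There is an estimator $\hat\theta\in\Theta$ with $\sqrt n\|g_{\hat\theta}-g\|_\infty=O_p(1)$ uniformly over $H_0$.*

Assumption 3(i) is the lower half of the usual link condition (Chen & Reiss, 2011). It says that the degree of ill-posedness is at most $a$. With $q=p$, Assumption 3(ii) says that structural functions of smoothness $p$ have reduced forms of smoothness $s$. This parallels the restriction in Hitomi et al. (2021). With $q=0$, it restricts the smoothness of the conditional density in $z$. Nothing is assumed about $\hat\theta$ under the alternative.

**Example 1.** Let $g_\theta=\theta^\top f$, where the components of $f$ are bounded, linearly independent in $L^2$, and have finite $\|\cdot\|_p$ norm. Use as instruments the vector $\psi$ of all $K\asymp\sqrt n$ wavelets up to a given level. Put $F=E[\psi(Z)f(X)^\top]$, let $\hat F$ be its sample version, and put $\bar u=n^{-1}\sum_i\psi(Z_i)u_i$. Under $H_0$, the error of the identity-weighted GMM estimator is $(\hat F^\top\hat F)^{-1}\hat F^\top\bar u$.

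The singular values of $F$ are bounded above, and (A.1) below bounds them away from zero for large $n$. Second moments give $|F^\top\bar u|=O_p(n^{-1/2})$ and $\|\hat F-F\|_F+|\bar u|=O_p(n^{-1/4})$. The error is therefore $O_p(n^{-1/2})$. Moving to a nearest point of $\Theta$ at most doubles it, so Assumption 5 holds.

Define
$$d=\frac{l_z(a+q)}{s},\qquad d^*=\operatorname{median}\Big\{l_x,\ d-2p+\frac{l_x}2,\ d\Big\},\qquad \delta_n=n^{-2/[4(p+a)+d^*]}.\tag{2}$$
No distribution satisfies Assumptions 1–3 unless $d\ge l_x$ and $a>l_x/2$ (Lemma 1). We therefore impose
$$d\ge l_x,\qquad a>l_x/2,\qquad M\ge M_0.\tag{3}$$
The constant $M_0$ depends only on $a,q,s$, the bases and the null family. It ensures that the class contains the distributions used in the lower bound.

**Theorem 1.** *(Optimal Minimax Rate) Suppose Assumptions 1–5 and (3) hold. For every $b\in[0,a]$, the optimal minimax rate is $\delta_n^{p+b}$. In particular, the rate in $L^2$ is*
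$$n^{-2p/[4(p+a)+d^*]}.$$

To see where the regimes come from, consider a deviation of size $\delta^p$ at resolution $\delta$. It has $J=\delta^{-l_x}$ degrees of freedom. The first stage may shrink it by $\tau=\delta^a$ and spread it over $K=\delta^{-d}$ instrument directions. A residual-based test must search all $K$ directions. The first stage narrows the search to $J$ of them, but it is observed with noise-to-signal ratio $K/(n\tau^2)$. The proofs show that the critical resolution solves
$$n\tau^2\delta^{2p}\asymp\min\Big\{\sqrt K,\ \sqrt J\Big(1+\frac K{n\tau^2}\Big)\Big\}.$$

The next result expresses the rate in the distance of Hitomi et al. (2021).

**Corollary 1.** *In the setting of Theorem 1, let $q=p$ and add the upper link condition $\|Th\|\le M\|h\|_{-a}$. If separation is measured by $\inf_\theta\{E[T(g-g_\theta)(Z)^2]\}^{1/2}$, the optimal minimax rate is*
$$n^{-2s/(4s+l_zd^*/d)}.$$

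Thus $l_z$ is replaced by $l_zd^*/d$, which is smaller exactly when $p>l_x/4$ and $d>l_x$. For instance, let $l_x=a=1$, $p=s=2$ and $l_z=3$. The rate is then $n^{-6/13}$, the same as with one instrument, whereas $n^{-2s/(4s+l_z)}=n^{-4/11}$. There is no conflict with their lower bound, whose alternatives need not arise from valid and relevant instruments.

This gain cannot be obtained by tuning a residual-based statistic.

**Proposition 1.** *(Residual-based Tests) In the setting of Theorem 1, let $\Theta=\{\theta_0\}$. Among tests that depend only on $\{Y_i-g_{\theta_0}(X_i),Z_i\}_{i\le n}$, the optimal minimax rate is $n^{-2(p+b)/[4(p+a)+d]}$.*

## 4 Filtered-instrument Test

Divide the sample into five parts $\mathcal S_0,\dots,\mathcal S_4$ of size $N=\lfloor n/5\rfloor$. Compute $\hat\theta$ from $\mathcal S_0$, and put $\hat u_i=Y_i-g_{\hat\theta}(X_i)$. For $\lambda\ge1$ and a function $w$ built from the first four parts, define
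$$S_n(w)=\sum_{i\in\mathcal S_4}\Big(y_i-\frac{y_i^2}2\Big),\qquad y_i=\frac{\sqrt\lambda\,w(Z_i)\hat u_i}{\{M\sum_{k\in\mathcal S_4}w(Z_k)^2\}^{1/2}},\tag{4}$$
with $0/0=0$. This statistic tests the single moment $E[w(Z)\hat u]=0$.

Each tuning vector $(j,\ell,t,a',p')$ gives two instruments. The numbers $2^{-j}$ and $2^{-\ell}$ are the bandwidths for $X$ and $Z$. Let $\psi(z)\in\mathbb R^K$ list the instrument wavelets of level at most $\ell$. With $\bar j=\lceil4\log_2n\rceil$, let $\phi(x)$ have entries
$$2^{-a'(j-j')_+-p'(j'-j)_+}\phi_{j'k}(x),\qquad j'\le\bar j.$$
The *direct instrument* is
$$w^0=\psi^\top\hat v,\qquad \hat v=\frac1N\sum_{i\in\mathcal S_1}\psi(Z_i)\hat u_i.$$

For the second instrument, number the observations of $\mathcal S_2$ from 1 to $N$ and put
$$G_i=\begin{pmatrix}0&\phi(X_i)\psi(Z_i)^\top\\-\psi(Z_i)\phi(X_i)^\top&0\end{pmatrix},\qquad U_0=I,\qquad U_i=\Big(I+\frac tNG_i\Big)U_{i-1}.$$
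Let $\iota y=(0,y)$ embed $\mathbb R^K$ as the second block. Let $\Pi$ extract from the first block its $J$ coordinates of level at most $j$. Define
$$\hat R_1=\frac tN\sum_{i=0}^{N-1}\Big(1-\frac{i+1}N\Big)\Pi U_i\iota,\tag{5}$$
and define $\hat R_2$ in the same way from $\mathcal S_3$. The mean of these matrices is a regularized inverse of the first stage. The *filtered instrument* is
$$w^1=\psi^\top\hat R_2^\top\hat R_1\hat v.$$

For a finite set $\mathcal A$ of tuning vectors, the test $\mathcal T(\mathcal A,\lambda)$ rejects if $S_n(w)>2\lambda$ for at least one of the $2|\mathcal A|$ instruments.

**Proposition 2.** *(Size) Under Assumption 1 and $H_0$, the test $\mathcal T(\mathcal A,\lambda)$ rejects with probability at most*
$$2|\mathcal A|e^{-\lambda}+P\big(4N\|g_{\hat\theta}-g\|_\infty^2>M\lambda\big).$$

For a simple null the second term vanishes, so size is controlled in finite samples for every first stage.

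To state the power results, put
$$\delta_n(\lambda)=\Big(\frac{\lambda^\omega}n\Big)^{2/[4(p+a)+d^*]},\qquad \omega=\begin{cases}1/4&\text{if }l_x<d^*<d,\\1/2&\text{otherwise.}\end{cases}\tag{6}$$
Given $j$, the deterministic tuning takes the least integer $\ell$ and the least power of two $t$ such that
$$2^{\ell s}\ge32M^42^{j(a+q)},\qquad t\ge24M^22^{ja},\qquad\text{with}\quad a'=\frac{\lfloor a\bar j\rfloor}{\bar j},\quad p'=\frac{\lceil p\bar j\rceil}{\bar j}.\tag{7}$$

**Theorem 2.** *(Deterministic Tuning) Suppose Assumptions 1, 3, 4 and 5 hold, and let $b\in[0,a]$. Let $\mathcal A$ consist of the vector (7) with $j=\lceil-\log_2\delta_n(\lambda)\rceil$. For any $\alpha,\beta\in(0,1)$, there are constants $\lambda$ and $\kappa$ such that $\mathcal T(\mathcal A,\lambda)$ has size at most $\alpha+o(1)$ and type II error at most $\beta+o(1)$ uniformly over $H_1(\kappa\delta_n^{p+b})$.*

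Theorem 2 does not use Assumption 2. The upper bound therefore also covers models in which $Z$ contains components of $X$.

For data-driven tuning, let $\mathcal A_n$ consist of all vectors for which $j$, $\ell$, $\log_2t$, $\bar ja'$ and $\bar jp'$ lie in $\{0,1,\dots,\bar j^2\}$. Put $\lambda_n=11\log\log n$. Given the bases, $\hat\theta$ and the variance bound in (4), the test $\mathcal T(\mathcal A_n,\lambda_n)$ does not depend on $p,a,q,s,b$ or $L$. Write $\bar\delta_n=\delta_n(\log\log n)$.

Call a compact interval $\mathcal P\subset(0,\infty)$ *regular* if it has positive length, contains neither $l_x/4$ nor $d/2-l_x/4$, and every $p\in\mathcal P$ satisfies $p\ge q$ and Assumption 4.

**Theorem 3.** *(Data-driven Tuning) Suppose Assumptions 1–5 and (3) hold, and let $b\in[0,a]$.*

*(i) The size of $\mathcal T(\mathcal A_n,\lambda_n)$ tends to zero. For every $\beta>0$ there is $\kappa$ such that its type II error is at most $\beta+o(1)$ uniformly over $H_1(\kappa\bar\delta_n^{p+b})$. This also holds uniformly over $p$ in any regular interval.*

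*(ii) For every regular interval $\mathcal P$ there is $\kappa>0$ such that every test of size at most $\alpha+o(1)$ satisfies*
$$\sup_{p\in\mathcal P}\ \sup_{H_1(\kappa\bar\delta_n^{p+b})}P(\text{accept})\ge1-\alpha+o(1).$$

The fourth root arises because, in Regime II, more data improve both the reduced form and the first stage. The standardized signal grows like $n^2$, and it must exceed $(\log\log n)^{1/2}$.

## 5 Conclusion

Under Assumptions 1–5 and (3), the dimension of valid instruments has no effect on the optimal minimax rate as long as $d\le2p+l_x/2$. Beyond that point, using the first stage lowers the effective dimension from $d$ by exactly $(2p-l_x/2)_+$. One test with data-driven tuning attains all three regimes, with the smallest possible loss for not knowing $p$.

Two questions remain. Our critical values are conservative and use a known variance bound, so a calibration with exact asymptotic size would be useful in applications. Also, Theorem 2 allows $a\le l_x/2$ when the joint density is unbounded or does not exist, but we have not proved a matching lower bound in that range.

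## APPENDIX A: Proofs

### A-1 Preliminaries

**Lemma 1.** *Under Assumptions 1 and 3, if $\psi$ lists the wavelets of level at most $\ell$, then*
$$|E[\psi(Z)h(X)]|\ge M^{-2}\|h\|_{-a}-2M^22^{-\ell s}\|h\|_q.\tag{A.1}$$
*With $\ell$ as in (7), $K\asymp2^{jd}$, and $K$ is at least the number of $\phi_{j'k}$ with $j'\le j$. Hence $d\ge l_x$. If Assumption 2 also holds, then $a>l_x/2$.*

*Proof.* Let $m=Th$, and let $m_\ell$ be its projection on levels at most $\ell$. We have $E[\psi\psi^\top]\succeq I/M$. Bessel's inequality gives $|E[\psi(Z)f(Z)]|\le M\|f\|$ for any $f$. Thus
$$|E[\psi m]|\ge M^{-1}\|m_\ell\|-M\|m-m_\ell\|\ge M^{-1}\|m\|-2M2^{-\ell s}\|m\|_s,$$
and Assumption 3 gives (A.1).

Under (7), $K\asymp2^{\ell l_z}\asymp2^{jd}$, and the right side of (A.1) is positive for every nonzero $h$ of level at most $j$. The map $h\mapsto E[\psi h]$ is therefore injective on that space. This gives the bound on $K$, and letting $j\to\infty$ gives $d\ge l_x$.

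Under Assumption 2, $T$ has a bounded kernel, so $\sum_{j,k}\|T\phi_{jk}\|^2<\infty$. By Assumption 3(i), $\sum_j2^{j(l_x-2a)}<\infty$. ∎

For $0<\delta\le1$, define
$$I_1=n\delta^{2p+2a+l_x/2},\qquad I_2=n^2\delta^{2p+4a+d+l_x/2},\qquad I_3=n\delta^{2p+2a+d/2}.$$
These satisfy
$$I_3\le I_1,\qquad I_2=I_1^2\,\delta^{d-2p-l_x/2}=I_3^2\,\delta^{l_x/2-2p}.\tag{A.2}$$
Let $1\le\lambda\le\log n$ and $\delta=\delta_n(\lambda)$. Substitution and (A.2) show that, for large $n$,
$$\min(I_1,I_2)=\sqrt\lambda\ \text{ if }p>l_x/4,\qquad I_3=\sqrt\lambda\ \text{ if }p\le l_x/4.\tag{A.3}$$
If $p>l_x/4$, then $I_3\le\min(I_1,I_2^{1/2})$. If $p\le l_x/4$, then $I_2=\lambda\delta^{l_x/2-2p}$. Consequently, provided $\lambda=1$ or $p\ne l_x/4$, for large $n$ we have
$$\max\{I_3,\min(I_1,I_2)\}\le C\sqrt\lambda.\tag{A.4}$$
Both (A.3) and (A.4) are uniform over regular intervals. Changing $\delta$ by a factor of at most two changes each $I_k$ by a bounded factor.

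### A-2 Proof of Theorem 1

The upper bound is Theorem 2. All our lower bounds follow from the next proposition. A superscript on $H_1$ indicates the smoothness, and $\theta_0$ is a fixed point of $\Theta$.

**Proposition A1.** *(Lower Bound) Assume (3), and define the hypotheses with Assumptions 1–3. Let $1\le\lambda\le\log n$, and let $\mathcal L$ be a nonempty set of integers in $[c\log n,C\log n]$. For each $j\in\mathcal L$, let $p_j$ lie in a fixed compact subset of $(0,\infty)$ and satisfy Assumption 4. Suppose (A.4) holds at $(\delta,p)=(2^{-j},p_j)$. Then, for every fixed $\kappa\in(0,L/4]$ and every test,*
$$\min_{j\in\mathcal L}\ \inf_{H_1^{p_j}(\kappa2^{-j(p_j+b)})}P(\text{reject})\le\sup_{H_0}P(\text{reject})+\Big(\frac{e^{C\kappa^4\lambda}-1}{|\mathcal L|}\Big)^{1/2}+o(1).$$
*This remains true when $\|Th\|\le M\|h\|_{-a}$ is imposed. For tests that depend only on $\{Y_i-g_{\theta_0}(X_i),Z_i\}$, the condition $I_3\le C\sqrt\lambda$ can replace (A.4).*

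*Proof.* **Step 1: The first stage.** For every $j\ge0$, put $K_j=\lceil C_02^{jd}\rceil$ and $\ell(j)=\lceil jd/l_z\rceil+\ell_0$. Choose a set $\{\psi_r:r\in\mathcal C_j\}$ of $K_j$ wavelets of level $\ell(j)$ with disjoint supports, using no wavelet for two values of $j$. This is possible for a large constant $\ell_0\ge1$, because $\sum_{j'\le j}K_{j'}\le CC_02^{jd}$.

Let $\xi^{(j)}=(\xi^{(j)}_{rk})$ be a matrix of signs. Its rows are indexed by $\mathcal C_j$ and its columns by the nonconstant $\phi_{jk}$. Put
$$F(x,z)=\eta\sum_j2^{-ja}K_j^{-1/2}\sum_{r,k}\xi^{(j)}_{rk}\phi_{jk}(x)\psi_r(z).$$
The absolute values of the terms sum to at most $C\eta\sum_j2^{-j(a-l_x/2)}$. Fix $\eta\le1/2$ so that this is at most $1/4$. Then $1+F$ is a bounded density with uniform marginals. Its operator satisfies $T1=1$ and
$$T\phi_{jk}=\eta2^{-ja}K_j^{-1/2}\sum_r\xi^{(j)}_{rk}\psi_r.$$

Call $\xi^{(j)}$ *good* if its singular values lie in $[\sqrt{K_j}/2,2\sqrt{K_j}]$. The singular values of a $K\times J$ matrix of independent uniform signs lie within $C\sqrt J+y$ of $\sqrt K$ with probability at least $1-2e^{-cy^2}$ (Vershynin, 2012, Theorem 5.39). Since $d\ge l_x$, a large $C_0$ makes a random $\xi^{(j)}$ good with probability at least $1-2e^{-cK_j}>0$.

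Fix good matrices for $j\notin\mathcal L$, and draw all signs for $j\in\mathcal L$ independently and uniformly. All matrices are then good with probability $1-o(1)$. Different levels have orthogonal images, and $\ell(j)s\le j(a+q)+C$. On the good event, therefore,
$$\frac\eta2\|h\|_{-a}\le\|Th\|\le\|h\|_{-a},\qquad \|Th\|_s\le C\|h\|_q.$$

**Step 2: The hypotheses.** Under the null, let $\Delta=0$. Under the alternative, draw $j$ uniformly from $\mathcal L$, and write $\delta=2^{-j}$, $\tau=\delta^a$, $K=K_j$ and $p=p_j$. Fix a set $\mathcal J$ of $J\asymp\delta^{-l_x}$ wavelets of level $j$ with disjoint supports. With independent uniform signs $\gamma_k$, put
$$\Delta=2\kappa\delta^pJ^{-1/2}\sum_{k\in\mathcal J}\gamma_k\phi_{jk}.$$
Then
$$m=T\Delta=\mu K^{-1/2}\sum_{r\in\mathcal C_j}W_r\psi_r,\qquad \mu=2\kappa\eta\tau\delta^p,\qquad W_r=J^{-1/2}\sum_{k\in\mathcal J}\xi^{(j)}_{rk}\gamma_k.$$
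Since $a>l_x/2$, we have $\|m\|_\infty\le C\mu\sqrt J\le1/4$ for large $n$.

Let $(\varepsilon,X,Z)$ have density
$$1+F(x,z)+\varepsilon m(z)\tag{A.5}$$
with respect to the uniform law on $\{-1,1\}\times[0,1]^{l_x+l_z}$, and set $Y=g_{\theta_0}(X)+\varepsilon$. Since $E(\varepsilon|Z)=T\Delta(Z)$, model (1) holds with $g=g_{\theta_0}+\Delta$. Also $\|g\|_p\le L/2+2\kappa\le L$. On the good event, Assumptions 1–3 hold for all $M$ above a constant $M_0$.

To check separation, cover the level-$j$ projections of the functions $g_\theta-g_{\theta_0}$ by $n^{O(1)}$ balls of $L^2$ radius $\|\Delta\|/10$. Suppose one projection is within $\|\Delta\|/2$ of $\Delta$. Then some center $f$ is within $0.6\|\Delta\|$ of $\Delta$, so $f\neq0$ and $\langle\Delta,f\rangle\ge0.8\|\Delta\|\|f\|$. By Hoeffding's inequality, this has probability at most $n^{O(1)}e^{-0.32J}=o(1)$. Otherwise $\inf_\theta\|g-g_\theta\|_{-b}\ge\kappa\delta^{p+b}$. Each prior thus gives mass $1-o(1)$ to its hypothesis.

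**Step 3: A more informative experiment.** Density (A.5) is the equal mixture of $1+2F$ and $1+2\varepsilon m$. Suppose we instead observe two independent samples:

- a Poisson process $\mathcal X$ of points $(x,z)$ with intensity $2n(1+2F)$;
- $n$ i.i.d. pairs $(\varepsilon_i,Z_i)$ with density $1+2\varepsilon m(z)$.

The process has at least $n$ points with a probability that tends to one and does not depend on the parameters. On that event we can simulate the original sample. For each observation, toss a fair coin, take an unused point at random from the corresponding sample, and draw the missing coordinate uniformly. It is therefore enough to bound the chi-square divergence between the two mixtures in the new experiment.

The law of $\mathcal X$ is the same under both mixtures. The likelihood ratio is $|\mathcal L|^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ averages $\prod_i[1+2\varepsilon_im(Z_i)]$ over $\gamma$ and over the posterior of $\xi$ given $\mathcal X$. Integrating out the second sample under the null gives
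$$E_0(\Lambda_j\Lambda_{j'})=E(1+4\langle m,m'\rangle)^n.\tag{A.6}$$
Here $m$ and $m'$ are conditionally independent posterior draws at levels $j$ and $j'$. For $j\ne j'$ they are orthogonal, so (A.6) equals one.

**Step 4: The diagonal terms.** By Jensen's inequality, $E_0\Lambda_j^2$ can only increase if the posterior also conditions on all signs other than $\xi_{rk}=\xi^{(j)}_{rk}$, $r\in\mathcal C_j$, $k\in\mathcal J$. Fix those other signs.

The functions $e_{rk}=2\eta\tau K^{-1/2}\phi_{jk}\psi_r$ have disjoint supports. The restrictions of $\mathcal X$ to these supports are independent, and each depends on one remaining sign. Hence the pairs $(\xi_{rk},\xi'_{rk})$ formed by two posterior draws are independent across $(r,k)$, with uniform marginals.

Let $P_\pm$ be the two possible laws of the restriction to the support of $e_{rk}$. Then
$$\varrho_{rk}=E(\xi_{rk}\xi'_{rk})=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int(\sqrt{dP_+}-\sqrt{dP_-})^2.$$
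For Poisson laws with intensities $f_\pm$, the last integral equals $2-2\exp\{-\frac12\int(\sqrt{f_+}-\sqrt{f_-})^2\}$. Here $f_\pm\ge n$ and $f_+-f_-=4ne_{rk}$. Thus
$$0\le\varrho_{rk}\le\bar\varrho=\min\{1,Cn\tau^2/K\}.$$

Put $\sigma=4n\mu^2/K$, so that $4n\langle m,m'\rangle=\sigma\sum_rW_rW_r'$. We have $\sigma\le C\kappa^2I_3/\sqrt K\to0$. Given $\gamma$ and $\gamma'$, the pairs $(W_r,W_r')$ are independent. Each component is a normalized sum of independent signs, so $Ee^{W_r^2/4}\le\sqrt2$, and the Cauchy–Schwarz inequality gives $Ee^{|W_rW_r'|/4}\le\sqrt2$. The inequality $e^y\le1+y+y^2e^{|y|}$ now gives, for $\sigma\le1/8$,
$$E(e^{\sigma W_rW_r'}|\gamma,\gamma')\le\exp\Big\{\frac\sigma J\sum_k\varrho_{rk}\gamma_k\gamma_k'+C\sigma^2\Big\}.$$
Multiply over $r$ and average over the independent signs $\gamma_k\gamma_k'$. Using $\cosh y\le e^{y^2/2}$, we obtain
$$\log E_0\Lambda_j^2\le CK\sigma^2+\frac{K^2\sigma^2\bar\varrho^2}{2J}\le C\kappa^4\{I_3^2+\min(I_1,I_2)^2\}\le C\kappa^4\lambda.$$

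The chi-square divergence is therefore at most $(e^{C\kappa^4\lambda}-1)/|\mathcal L|$, and its square root bounds the total variation distance. This proves the inequality. The upper link condition was verified in Step 1.

A residual-based test can be simulated without $\mathcal X$. Omitting $\mathcal X$ makes every $\varrho_{rk}$ zero, and only the term $I_3^2$ remains. ∎

To complete the proof of Theorem 1, take $\lambda=1$ and $\mathcal L=\{j\}$ with $\delta_n\le2^{-j}<2\delta_n$. Condition (A.4) holds. If $\tilde\rho_n=o(\delta_n^{p+b})$, then $H_1(\tilde\rho_n)$ eventually contains $H_1(\kappa2^{-j(p+b)})$ for every fixed $\kappa>0$. Apply Proposition A1, let $n\to\infty$, and then let $\kappa\to0$. ∎

### A-3 Proof of Proposition 2

We use the inequality $e^{y-y^2/2}\le1+y+y^2/2$, as in Bercu and Touati (2008). For $y\ge0$ it follows from $y-y^2/2\le\log(1+y)$. For $y\le0$ it follows from $e^y\le1+y+y^2/2$.

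Condition on the first four subsamples and on the instruments in $\mathcal S_4$. The $y_i$ are then independent, and $\sum_iEy_i^2\le\lambda$. Since $|E(\hat u_i|Z_i)|\le\|g_{\hat\theta}-g\|_\infty$, the Cauchy–Schwarz inequality gives
$$\sum_iEy_i\le(\lambda N/M)^{1/2}\|g_{\hat\theta}-g\|_\infty.$$
If $4N\|g_{\hat\theta}-g\|_\infty^2\le M\lambda$, this is at most $\lambda/2$. Then $Ee^{S_n(w)}\le e^\lambda$, so $P(S_n(w)>2\lambda)\le e^{-\lambda}$. A union bound completes the proof. ∎

### A-4 Proof of Theorem 2

Throughout this subsection we condition on $\mathcal S_0$. Write
$$\Delta=g-g_{\hat\theta},\qquad v=E\hat v=E[\psi(Z)\Delta(X)].$$
Assumption 1 gives $\operatorname{Cov}(\hat v)\preceq M^2I/N$.

**Lemma 2.** *Let $\hat R_1,\hat R_2$ be the matrices in (5), or let both equal the $K\times K$ identity. Put $w=\psi^\top\hat R_2^\top\hat R_1\hat v$ and*
$$\zeta=E\hat R_1v,\qquad Q=N^{-1}E(\hat R_1\hat R_1^\top)+\operatorname{Cov}(\hat R_1v).$$
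*There is a constant $C_\beta$, depending only on $\beta$ and $M$, such that $P(S_n(w)>2\lambda)\ge1-\beta$ whenever*
$$|\zeta|^2>C_\beta(\lambda\|Q\|_{op}+\sqrt\lambda\|Q\|_F).$$

*Proof.* Given the first four subsamples, define
$$A=E[w(Z)\hat u]=(\hat R_2v)^\top\hat R_1\hat v,\qquad V=E[w(Z)^2]\le M|\hat R_2^\top\hat R_1\hat v|^2.$$
The vectors $\hat R_2v$ and $\hat R_1\hat v$ are independent. Both have mean $\zeta$ and covariance at most $M^2Q$. Hence $EA=|\zeta|^2$ and $EV\le MN\operatorname{tr}\{Q(\zeta\zeta^\top+M^2Q)\}$. For $C_\beta\ge1$, it follows that
$$\operatorname{var}(A)+\frac{EV}N\le C(\|Q\|_{op}|\zeta|^2+\|Q\|_F^2)\le\frac{C|\zeta|^4}{C_\beta\lambda}.$$
Let $\beta'=\beta/5$. For large $C_\beta$, the Chebyshev and Markov inequalities show that, with probability at least $1-2\beta'$,
$$A\ge|\zeta|^2/2,\qquad NA^2\ge c\beta'C_\beta\lambda V.$$
Given $w$, the same inequalities show that, with probability at least $1-3\beta'$, the sums over $\mathcal S_4$ satisfy
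$$\sum_iw(Z_i)\hat u_i\ge NA-\sqrt{MNV/\beta'},\qquad \sum_iw(Z_i)^2\le NV/\beta',\qquad \sum_iy_i^2\le\lambda/\beta'.$$
On both events, $\sum_iy_i\ge c\beta'\sqrt{C_\beta}\,\lambda$ once $C_\beta$ is large. Increasing $C_\beta$ further gives $S_n(w)>2\lambda$. ∎

For the next lemma, let $p>l_x/4$ and $j\le\bar j$, and use the tuning (7). Put
$$\tau=2^{-ja},\qquad B=E[\psi(Z)\phi(X)^\top],\qquad R=E\hat R_1,$$
and write $\Pi\gamma$ for $\Pi(\gamma,0)$. Since $0\le a'\le a$ and $p'\ge q$, the function $h=\gamma^\top\phi$ satisfies $\|h\|_{-a}\ge\tau|\Pi\gamma|$ and $\|h\|_q\le2^{jq}|\gamma|$. Thus (A.1) gives
$$|B\gamma|\ge M^{-2}\tau\big(|\Pi\gamma|-|\gamma|/16\big)\quad\text{for all }\gamma.\tag{A.7}$$
For $H\succeq0$, define $\mathcal E(H)=E[(\hat R_1-R)H(\hat R_1-R)^\top]$.

**Lemma 3.** *There is $\nu\le C\sqrt{JK}$ such that the following hold whenever $\vartheta=t^2\nu/N\le1$.*

*(i) $\|R\|_{op}\le t$, and $|RB\gamma-\Pi\gamma|\le|\gamma|/4$ for all $\gamma$.*

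*(ii) $\|\mathcal E(H)\|_F\le Ct^2\vartheta\|H\|_F$.*

*(iii) Under Assumption 2, $\|\mathcal E(H)\|_{op}\le Ct^4N^{-1}(\operatorname{tr}H+\vartheta\sqrt K\|H\|_F)$.*

*Proof.* **The noise of one step.** Consider the map $H\mapsto\phi(X)^\top H\phi(X)$ from matrices with the Frobenius norm to $L^2(P)$. Its squared norm equals the norm of the integral operator with kernel $[\phi(x)^\top\phi(x')]^2$. By Schur's test, this is at most
$$\sup_xE[\phi(x)^\top\phi(X)]^2\le C\sum_{j'}2^{j'l_x-4p(j'-j)_+}\le CJ.\tag{A.8}$$
The last step uses $p>l_x/4$. The corresponding bound for $\psi$ is $CK$.

For a positive semidefinite block matrix $H$, put $\mathcal N(H)=E(G_1HG_1^\top)$. Since $H\preceq2\operatorname{diag}(H^{11},H^{22})$,
$$\mathcal N(H)\preceq2\operatorname{diag}\big(E[\phi\phi^\top(\psi^\top H^{22}\psi)],\ E[\psi\psi^\top(\phi^\top H^{11}\phi)]\big).\tag{A.9}$$
Pair each block with a matrix of unit Frobenius norm, and apply the Cauchy–Schwarz inequality and (A.8). This gives
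$$\|\mathcal N(H)\|_F\le\nu\|H\|_F,\qquad \nu=C\sqrt{JK}.$$

Let $G=EG_1$, $\epsilon=t/N$ and $\Gamma=I+\epsilon G$. Since $Gyy^\top G^\top\preceq\mathcal N(yy^\top)$, we have $\|G\|_{op}^2\le\nu$. The matrix $G$ is skew-symmetric, so $\|\Gamma\|_{op}^2\le1+\epsilon^2\nu$. Hence $\|\Gamma^i\|_{op}\le e^{\vartheta/2}\le2$ for $i\le N$.

**Part (i).** We have $EU_i=\Gamma^i$, and the weights in (5) sum to at most $t/2$. Thus $\|R\|_{op}\le t$.

Next, $\iota B\gamma=-G(\gamma,0)$. Put $\bar\Gamma=N^{-1}\sum_{i=0}^{N-1}\Gamma^i$. Summation by parts gives
$$RB\gamma=\Pi(I-\bar\Gamma)(\gamma,0)=\Pi\gamma-\Pi\tilde\gamma,$$
where $\tilde\gamma$ is the first block of $\bar\Gamma(\gamma,0)$. We have $|\tilde\gamma|\le2|\gamma|$. Also $G\bar\Gamma=(\Gamma^N-I)/t$, so $|B\tilde\gamma|\le3|\gamma|/t$. By (A.7) and (7),
$$|\Pi\tilde\gamma|\le\Big(\frac{3M^2}{t\tau}+\frac18\Big)|\gamma|\le\frac{|\gamma|}4.$$

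**Part (ii).** Put $H_i=E(U_i\iota H\iota^\top U_i^\top)$ and
$$\Xi_i=H_i-\Gamma^iH_0(\Gamma^i)^\top=E[(U_i-\Gamma^i)H_0(U_i-\Gamma^i)^\top].$$
Independence gives $H_i\preceq\Gamma H_{i-1}\Gamma^\top+\epsilon^2\mathcal N(H_{i-1})$. Therefore $\|H_i\|_F\le(1+2\epsilon^2\nu)^i\|H\|_F\le e^2\|H\|_F$, and
$$0\preceq\Xi_i\preceq\epsilon^2\sum_{k<i}\Gamma^{i-1-k}\mathcal N(H_k)(\Gamma^{i-1-k})^\top.\tag{A.10}$$
It follows that $\|\Xi_i\|_F\le C\vartheta\|H\|_F$. By Jensen's inequality, $\mathcal E(H)$ is at most $t^2$ times a convex combination of the matrices $\Pi\Xi_i\Pi^\top$. This proves (ii).

**Part (iii).** Let $\Sigma=\int\phi\phi^\top dx$. Then $\Sigma\preceq I$, and the sum in (A.8) and Lemma 1 give $\|\Sigma\|_F^2\le CJ\le CK$. Under Assumption 2, the expectations in (A.9) are at most $M$ times the corresponding Lebesgue integrals, which factor. Thus
$$\|\mathcal N(H_k)\|_{op}\le2M\{\operatorname{tr}H_k^{22}+\operatorname{tr}(\Sigma H_k^{11})\}\le C(\operatorname{tr}H+\sqrt K\|\Xi_k\|_F).$$
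The second step splits $H_k$ into $\Gamma^kH_0(\Gamma^k)^\top$, whose trace is at most $4\operatorname{tr}H$, and $\Xi_k$. Insert this bound in (A.10), and conclude as in (ii). ∎

**Proposition A2.** *(Upper Bound) Suppose Assumptions 1, 3 and 4 hold, and let $b\in[0,a]$. Let $1\le\lambda\le\log n$ and $\delta=2^{-j}\le n^{-c}$, and use the tuning (7). For each $\beta$ there is $\kappa$ such that the following hold for large $n$, uniformly over $H_1(\kappa\delta^{p+b})$.*

*(a) If $I_3\ge c\sqrt\lambda$, then $P(S_n(w^0)>2\lambda)\ge1-\beta$.*

*(b) Suppose $p>l_x/4$ and $\min(I_1,I_2)\ge c\sqrt\lambda$. If Assumption 2 holds or $\lambda$ is fixed, then $P(\max\{S_n(w^0),S_n(w^1)\}>2\lambda)\ge1-\beta$.*

*Proof.* Whatever the value of $\hat\theta$, we have $\|\Delta\|_p\le2L$ and $\|\Delta\|_{-b}\ge\kappa\delta^{p+b}$. Let $\Delta_j$ be the projection of $\Delta$ on levels at most $j$. Put $\tau=\delta^a$ and $D=\|\Delta_j\|_{-a}/\tau$. Since $b\le a$,
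$$D\ge2^{jb}\|\Delta_j\|_{-b}\ge(\kappa-2L)\delta^p.$$
Take $\kappa\ge10L$, so that $D\ge\max(8L,\kappa/2)\,\delta^p$.

**Part (a).** We have $\|\Delta\|_{-a}\ge\tau D$ and $2^{-jq}\|\Delta\|_q\le\|\Delta_j\|+2L\delta^p\le2D$. So (A.1) gives $|v|\ge\tau D/(2M^2)$.

For the direct instrument, $\zeta=v$ and $Q=I/N$. Since $\lambda\le K$ for large $n$, Lemma 2 gives power at least $1-\beta$ whenever
$$|v|^2>2C_\beta\sqrt{\lambda K}/N.\tag{A.11}$$
Now $N|v|^2/\sqrt K\ge c\kappa^2I_3$, so (A.11) holds for large $\kappa$.

**Part (b).** If (A.11) holds, the direct instrument has the required power. Assume that it fails.

Since $I_1\ge c$ and $2p+l_x/2>1$, we have $\delta\ge c/n$. Thus $j\le\bar j$ and $\lambda\le J\le K$ for large $n$. Moreover,
$$\vartheta^2\le\frac{CJK}{n^2\tau^4}\le\frac{C\delta^{2p-l_x/2}}{I_2},$$
which is bounded by a negative power of $n$. Hence $\vartheta\sqrt\lambda\le1$ for large $n$, and Lemma 3 applies.

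We first bound the signal. Write $\Delta=\gamma^\top\phi+\Delta^\perp$, where $\Delta^\perp$ contains the levels above $\bar j$. Since $a'$ and $p'$ are within $1/\bar j$ of $a$ and $p$, we have $|\Pi\gamma|\ge D/2$, and the remaining coordinates of $\gamma$ have norm at most $4L\delta^p\le D/2$. Thus $|\gamma|\le2|\Pi\gamma|$, and Lemma 3(i) gives $|RB\gamma|\ge D/4$.

Since $p>1/4$, we have $\|\Delta^\perp\|\le2L/n$. Assumption 1 implies $\|Th\|\le M\|h\|$, so $|v-B\gamma|\le C/n$. Also $t/n\le C\delta^p/\sqrt n$, because $I_1\ge c$. For large $n$, therefore,
$$|\zeta|=|Rv|\ge D/8\ge\kappa\delta^p/16.\tag{A.12}$$

We next bound the noise. We have $Q=RR^\top/N+\mathcal E(H)$ with $H=I/N+vv^\top$. Since (A.11) fails,
$$\operatorname{tr}H\le CK/N,\qquad \|H\|_F\le C\sqrt{\lambda K}/N.$$
Put $\Omega=t^2/N+t^4K/N^2$. Then
$$\sqrt J\,\Omega\le C\delta^{2p}(I_1^{-1}+I_2^{-1})\le C\delta^{2p}/\sqrt\lambda.$$
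Under Assumption 2, parts (i) and (iii) of Lemma 3 give $\|Q\|_{op}\le C\Omega$. Since $Q$ is $J\times J$ and $\lambda\le J$,
$$\lambda\|Q\|_{op}+\sqrt\lambda\|Q\|_F\le C\sqrt{\lambda J}\,\Omega\le C\delta^{2p}.\tag{A.13}$$
If instead $\lambda$ is fixed, parts (i) and (ii) give $\|Q\|_{op}\le\|Q\|_F\le C\sqrt J\,\Omega$. Then (A.13) holds with a constant that depends on $\lambda$.

By (A.12) and (A.13), Lemma 2 applies to $w^1$ for large $\kappa$. The bounds are uniform in $\hat\theta$, so they also hold unconditionally. ∎

To complete the proof of Theorem 2, choose a constant $\lambda$ so large that Proposition 2 and Assumption 5 give size at most $\alpha+o(1)$. Then $2^{-j}\asymp\delta_n(\lambda)\asymp\delta_n$. By (A.3), part (a) of Proposition A2 applies if $p\le l_x/4$, and part (b) applies otherwise. ∎

### A-5 Proof of Theorem 3

(i) We have $|\mathcal A_n|=O((\log n)^{10})$ and $e^{-\lambda_n}=(\log n)^{-11}$. Since $\lambda_n\to\infty$, Proposition 2 and Assumption 5 show that the size tends to zero.

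Let $j=\lceil-\log_2\delta_n(\lambda_n)\rceil$. In (7), the integers $j$, $\ell$, $\log_2t$, $\bar ja'$ and $\bar jp'$ are all $O(\log n)$. This tuning vector therefore belongs to $\mathcal A_n$ for large $n$. Since $2^{-j}\asymp\bar\delta_n$, the power bound follows from (A.3) and Proposition A2.

On a regular interval, $p$ is bounded and stays away from $l_x/4$ and $d/2-l_x/4$. The constants in (A.8) and Proposition A2, and the required lower bounds on $n$, can then be chosen independently of $p$.

(ii) On $\mathcal P$, the exponent $\omega$ is constant and $4p+d^*$ is continuous and strictly increasing. The range of $p\mapsto-\log_2\bar\delta_n$ is thus an interval of length at least $c\log n$, contained in $[c\log n,C\log n]$. Let $\mathcal L$ be the set of integers in it, and choose $p_j$ so that $\bar\delta_n=2^{-j}$ at $p=p_j$.

Condition (A.4) holds with $\lambda=\log\log n$. Choose $\kappa\le L/4$ so that $C\kappa^4\le1/2$ in Proposition A1. Then
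$$\frac{e^{C\kappa^4\lambda}}{|\mathcal L|}=O((\log n)^{-1/2}),$$
and the claim follows. ∎

### A-6 Proofs of Corollary 1 and Proposition 1

Under the two link conditions and Assumption 1, $\{E[Th(Z)^2]\}^{1/2}\asymp\|h\|_{-a}$. Apply Theorem 1 with $b=a$. Its lower bound remains valid under the upper link condition, by Proposition A1. When $q=p$ we have $p+a=sd/l_z$, so
$$\delta_n^{p+a}=n^{-2s/(4s+l_zd^*/d)}.$$
This proves Corollary 1.

For Proposition 1, take $2^{-j}\asymp n^{-2/[4(p+a)+d]}$, so that $I_3\asymp1$. The lower bound follows from the last assertion of Proposition A1, as in the proof of Theorem 1. The test that uses only $w^0$ depends only on residuals and instruments. By Proposition 2 and Proposition A2(a), it attains this rate. ∎
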